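\documentclass{article}

\usepackage{amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\proof}{\noindent{\bf Proof: }}
\newcommand{\1}{{\bf 1}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\E}{{\sf E}}
\renewcommand{\P}{{\sf P}}
\newcommand{\ALG}{{\sf ALG}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{A diffusion network for spin glasses\\ with no spurious local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kesidis's quantum diffusion network \cite{kesidis} modifies the objective
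of a stochastic Hopfield network by an auxiliary function, in order to get
past local minima. In this note, we determine how much such a function can
achieve for mean-field Ising spin glasses. For the Sherrington--Kirkpatrick
model, we construct an auxiliary function that depends only on finitely many
empirical moments of the state, and not on the couplings, such that the sign
pattern of {\em every} local minimum of the modified objective is a ground
state up to an arbitrarily small error per spin. For all finite mixtures of
$p$-spin models the same holds with the algorithmic threshold $\ALG$ in place
of the ground state, if the auxiliary function may also read the value of the
objective. The network then needs no annealing. At a constant temperature and
from every initial state, it reaches these values in a time independent of
the dimension. For even mixtures we show that $\ALG$ is the exact limit up to
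which approximate local minima can be removed, even when kinetic terms are
allowed.
\end{abstract}

\section{Introduction}

An objective function $V$ on a space of large dimension $n$ can have
exponentially many poor local minima. Wong's diffusion network \cite{wong}
leaves them by thermal fluctuation. Kesidis \cite{kesidis} proposed to help
it by subtracting an auxiliary function from $V$, either of homotopy type or
of kinetic type (built from derivatives of $V$). His convergence proof uses a
spectral gap bound which, for a spin glass, is exponentially small in $n$
with or without the auxiliary function. It leaves open whether a simple
auxiliary function can actually get rid of the poor local minima.

The standard test is the Sherrington--Kirkpatrick (SK) model. Its expected
number of local optima is exponential and is dominated by those of value
about $0.506$ per spin \cite{adlo}, while the optimum is about $0.763$. Near
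optima can nevertheless be computed. Following Subag's work on spherical
models \cite{subag}, message passing algorithms were found
\cite{montanari,ams} that reach an explicit value $\ALG$ in mixed $p$-spin
models, provided that a variational problem has a minimizer. For even
mixtures no Lipschitz algorithm does better \cite{hs}. For SK, $\ALG$ is the
optimum, by recent proofs of full replica symmetry breaking
\cite{lopatto,chen}. The work closest to ours is that of Jekel, Sandhu and
Shi \cite{jss}. They correct the SK objective by a time-dependent potential
derived from the generalized TAP free energy \cite{cps}, and move along
extreme eigenvectors of its Hessian.

All of these algorithms start at the origin and follow one carefully prepared
path. They say nothing about the local minima elsewhere. Statements about all
local minima are known for pure spherical models, where they lie beyond a
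threshold \cite{abc} that Langevin dynamics reaches \cite{sellke}. That
picture appears to fail already for mixed spherical models \cite{ffr}. Such
statements are also known for low-rank relaxations of SK \cite{mmmo}, but the
benchmark there is the semidefinite program, whose usual rounding gives only
$2/\pi\approx0.637$.

In this note we show that one fixed auxiliary function removes all local
minima of an Ising spin glass that fall short of $\ALG$
(Theorem~\ref{main}). For SK only near ground states remain. We then show
that the network finds such states in bounded time from any start
(Theorem~\ref{network}), and that $\ALG$ cannot be improved for even mixtures
(Theorem~\ref{converse}). The description of the algorithmic threshold as the
value of the worst local minimum is thus restored, once one optimizes over
the auxiliary function.

The idea is as follows. At a local minimum the Hessian is nonnegative, and in
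a spin glass this forces the added term to be convex, on average, by a
definite amount. We build a homotopy of added terms that solves a backward
diffusion equation, so that this convexity makes the next member of the
homotopy strictly smaller at the same point. In the lower envelope of the
homotopy, the local minima of each member are therefore hidden by the next
one. A last member leads poor states back to the origin, where the first
member takes over.

\section{Specification of the network and its objective}

Let $Q=[-1,1]^n$ and $A=A(x)=\diag(1-x_i^2)$. For a vector $v$, let
$\av{v}=\frac1n\sum_iv_i$ and let $|v|$ be its Euclidean norm. Products of
vectors, and $\sgn$ (with $\sgn0=1$), act coordinatewise. The empirical
distribution of the coordinates of $x$ is $\nu_x$, and its moments are
$m_a=\av{x^a}$. We write $\|\cdot\|$ for the operator norm of a matrix or
tensor. For a symmetric matrix $Y$, $\tr Y_-$ is the sum of the absolute
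values of its negative eigenvalues; it is $1$-Lipschitz in the trace norm.
Constants $K,c>0$ may change from line to line and never depend on $n$.
``With high probability'' refers to $n\to\infty$.

The objective is $V=-H$, where
\[
H(x)=\sum_{p=2}^{P}\frac{c_p}{n^{(p-1)/2}}\sum_{i_1,\dots,i_p}
g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad
\xi(q)=\sum_{p=2}^Pc_p^2q^p\not\equiv0,
\]
and the couplings $g$ are independent standard Gaussians. The model is
{\em pure} if $\xi$ is a monomial, and SK is $\xi(q)=q^2/2$. The output of a
state $x$ is the spin configuration $\sgn x$. A Gaussian tensor has operator
norm $O(\sqrt n)$. So for some $C_0=C_0(\xi)$ the set $\Omega$ of couplings
satisfying
\begin{equation}\label{omega}
\|\nabla^jH(x)\|\le C_0n^{1-j/2}\qquad\mbox{for all }j\ge0,\ |x|\le\sqrt n
\end{equation}
has high probability.

The algorithmic threshold is the positive number
\begin{equation}\label{alg}
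\ALG=\inf_\gamma\sup_M\Big\{\int_0^1\sqrt{\xi''(t)}\,\E\varsigma_t\dd t
+\frac12\int_0^1\xi''(t)\gamma(t)(\E M_t^2-t)\dd t\Big\}.
\end{equation}
Here $\gamma$ ranges over nonnegative step functions, and
$M_t=\int_0^t\varsigma_s\dd B_s$ ranges over martingales with values in
$(-1,1)$ in the filtration of a scalar Brownian motion $B$. By
\cite[Section 4 and Proposition 4.1]{ams}, the supremum is the Parisi
functional of $\gamma$, and (\ref{alg}) is the threshold of \cite{ams,hs}.

We call a modified objective $U$ {\em admissible} if it is the minimum of
finitely many {\em pieces},
\begin{equation}\label{class}
U=\min_jU_j,\qquad
U_j=n\,\Phi_j\Big(\frac Vn,\frac{|\nabla V|^2}{n},
\frac{\nabla V^{\rm T}\nabla^2V\,\nabla V}{n},m_1,\dots,m_\ell\Big),
\end{equation}
where the smooth functions $\Phi_j$ depend on neither $n$ nor $g$. In the
notation $V-\Gamma\tilde V$ of \cite{kesidis}, $\Gamma\equiv1$ and
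$\tilde V=V-U$. The second and third arguments of $\Phi_j$ are kinetic terms.
Our construction will not use them.

At temperature $T$ we round off the minimum to
$U_T=-T\log\sum_je^{-U_j/T}$, which differs from $U$ by a bounded amount. The
diffusion network \cite{wong,kesidis} is
\begin{equation}\label{machine}
\dd u=-\nabla U_T(x)\dd t+\sqrt{2T}\,A(x)^{-1/2}\dd W,\qquad x=\tanh u,
\end{equation}
with $W$ an $n$-dimensional Brownian motion. The generator of $x$ is
$f\mapsto T\dv(A\nabla f)-\nabla U_T^{\rm T}A\nabla f$. Now
$\dv(A\nabla\cdot)$ is the Laplacian of the product of spheres $(S^2)^n$,
acting on functions of the $n$ heights. So $x$ is the vector of heights of
the diffusion on $(S^2)^n$ with generator
\[
L=T\Delta-\grad U_T\cdot\grad .
\]
This defines the network for all initial states in $Q$. The operator $L$ is
self-adjoint for the Gibbs distribution $\mu\propto\sum_je^{-U_j/T}$.

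For a smooth function $F$ on $Q$, let $Y_F=A\,\nabla^2F\,A$ and define the
{\em defect}
\[
D_F(x)=\frac1n\Big[\max_{y\in Q}\nabla F(x)\cdot(x-y)+\tr Y_F(x)_-\Big].
\]
Both terms are nonnegative, and both vanish at a local minimum of $F$ on $Q$.
We call $x$ a {\em $\delta$-trap} of $U$ if, for some $j$,
\begin{equation}\label{trap}
U_j(x)\le U(x)+\delta n\qquad\mbox{and}\qquad D_{U_j}(x)\le\delta .
\end{equation}
A local minimum of $U$ is a local minimum of each piece that equals $U$
there. So every local minimum of $U$ on $Q$ is a $\delta$-trap for every
$\delta\ge0$.

\begin{lemma}\label{regular}
Let $F$ be a piece of an admissible $U$. For $(x,g)\in Q\times\Omega$,
\[
|F|\le Kn,\qquad|\nabla F|\le K\sqrt n,\qquad\|\nabla^2F\|\le K.
\]
Between two points of $Q\times\Omega$ at distance $\rho$, $\nabla F$ changes
by at most $K\rho$, and $\nabla^2F$ changes by a diagonal matrix of Frobenius
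norm at most $K\rho$ plus a matrix of operator norm at most $K\rho/\sqrt n$.
\end{lemma}

\proof
The tensor $\nabla^jH$ changes by at most $Kn^{(1-j)/2}\rho$. By the product
rule, the two kinetic terms satisfy this bound and (\ref{omega}) as well,
with larger constants. So the arguments of $\Phi_j$ are bounded and change by
at most $K\rho/\sqrt n$. By the chain rule, $\nabla^2F$ is a combination of
the Hessians of $V$ and of the kinetic terms, the matrices $\diag(x^{a-2})$,
and matrices $v_1v_2^{\rm T}/n$ with $v_1,v_2$ $K$-Lipschitz and of norm at
most $K\sqrt n$. The coefficients are constant multiples of derivatives of
$\Phi_j$. The claims follow.
\qed

In particular, $Y_F$ is $K\sqrt n$-Lipschitz in $x$ for the trace norm,
$D_F\le K$, and $D_F$ is $K/\sqrt n$-Lipschitz in $x$.

\section{Removal of the spurious local minima}

We first quantify the convexity that an added term must have at a trap. That
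a diagonal matrix and the Hessian behave as free random variables was used
for SK in \cite{jss}. We need only an inequality, but at all points of $Q$
simultaneously.

\begin{lemma}\label{hessian}
For all $\eps,b>0$ there is $\delta>0$ such that the following holds with
high probability. If $x\in Q$, $d\in[-b,b]^n$, $0\le s_i\le b(1-x_i^2)$ for
all $i$, and
\[
\tr\big(A(\diag(d)-\nabla^2H(x))A\big)_-\le\delta n,
\]
then
\begin{equation}\label{convex}
\tfrac12\av{ds^2}>\sqrt{\xi''(m_2)\av{s^2}}\;\av{s}-\eps .
\end{equation}
\end{lemma}

\proof
Fix $(x,d,s)$ violating (\ref{convex}), and let $\beta=\sqrt{\xi''(m_2)}$.
Then $\eps\le(\beta+b/2)\av{s^2}$. After rescaling $s$ we may therefore
assume that
\begin{equation}\label{violate}
\av{s^2}=1,\qquad s=A\tilde s\ \mbox{ with }0\le\tilde s_i\le K,\qquad
\av{ds^2}-2\beta\av s\le-2\eps/b^2 .
\end{equation}
Let $G$ be a GOE matrix with off-diagonal variance $1/n$, and let
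$\Sigma=\diag(s)$. Define
\[
Z_0=I,\quad Z_1=G\Sigma,\quad Z_{i+1}=G\Sigma Z_i-\av s\Sigma Z_{i-1},\qquad
Z=l^{-1/2}\sum_{i<l}Z_i .
\]

To compute traces, give $\mathbb R^n$ the inner product $\av{vv'}$ and
consider $\bigoplus_{i\ge1}(\mathbb R^n)^{\otimes i}$. Let diagonal matrices
act on the first factor, and let $S\zeta=\1\otimes\zeta$. For a fixed
polynomial $f$ in $G$ and bounded diagonal matrices, Wick's formula gives
\[
\tfrac1n\E\tr f(G)=\big(\1,f(S+S^*)\1\big)+O(1/n),
\]
because the main terms on both sides are the same sum over noncrossing
pairings. In this representation $Z_i\1=\1\otimes s^{\otimes i}$, by
induction, and so $\Sigma Z\1=l^{-1/2}\sum_{i=1}^ls^{\otimes i}$. Hence
\[
\tfrac1n\E\tr\big(Z^{\rm T}\Sigma(\diag(d)-\beta G)\Sigma Z\big)
=\av{ds^2}-2\beta(1-1/l)\av s+O(1/n).
\]
By (\ref{violate}) this is at most $-\eps/b^2$ for a large constant $l$ and
large $n$. With $Y=A(\diag(d)-\beta G)A$, the trace on the left is at least
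$-\|\diag(\tilde s)Z\|^2\tr Y_-$. The norm $\|G\|$ has bounded moments and
exceeds $3$ with exponentially small probability. So
$\E\tr Y_-\ge4\delta n$, for some $\delta>0$ depending only on $\eps,b,\xi$.

The compression of $\nabla^2H(x)$ to $x^\perp$ has the same law as that of
$\beta G$. Each full matrix differs from its compression by a matrix of rank
at most two and bounded expected norm. So the quantity
\[
\Xi(x,d)=\tr\big(A(\diag(d)-\nabla^2H(x))A\big)_-
\]
has mean at least $3\delta n$. The linear map $g\mapsto\nabla^2H(x)$ is
$K/\sqrt n$-Lipschitz for the Frobenius norm, so $\Xi(x,d)$ is $K$-Lipschitz
in $g$. By Gaussian concentration, $\P(\Xi(x,d)\le2\delta n)\le e^{-cn^2}$.

Finally, on $\Omega$ the function $\Xi$ is $K\sqrt n$-Lipschitz in $(x,d)$.
The set of pairs $(x,d)$ for which some $s$ violates (\ref{convex}) is
deterministic, and it contains a $(\delta/K)\sqrt n$-net of itself of size
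$e^{O(n)}$. A union bound over this net completes the proof.
\qed

The right side of (\ref{convex}) suggests assigning to a martingale
$M_t=\int_0^t\varsigma_s\dd B_s$ with $\varsigma\ge0$ the value
\[
{\cal V}(M)=\int_0^1\sqrt{\xi''(\E M_t^2)\,\E\varsigma_t^2}\;\E\varsigma_t\dd t .
\]
A {\em policy} is a smooth function $\sigma_t(y)\ge0$ of
$(t,y)\in[0,1]\times\mathbb R$ with compact support in $[0,1]\times(-1,1)$.
The next lemma is a version of the duality in \cite{ams} that does not assume
a minimizer.

\begin{lemma}\label{policy}
For every $\eta>0$ there is a policy such that the solution of
$\dd M_t=\sigma_t(M_t)\dd B_t$, $M_0=0$, has ${\cal V}(M)\ge\ALG-\eta$ and
$\E M_1^2\ge1-\eta$.
\end{lemma}

\proof
Consider martingales $M=\int\varsigma\dd B$ with $|M|\le1$ on arbitrary
filtered spaces. Put $q_t=\E M_t^2$ and
$v=\int_0^1\sqrt{\xi''}\,\E\varsigma_t\dd t$. Choosing between two such
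martingales by a coin toss at time $0$ averages both $q$ and $v$.

{\em Step 1: a lower bound on $q$.} Cut $[0,1]$ into $k$ equal intervals
$I_j$. The vectors
\[
\Big(v-\ALG,\ \int_{I_1}\xi''(t)(q_t-t)\dd t,\ \dots,\
\int_{I_k}\xi''(t)(q_t-t)\dd t\Big)
\]
form a bounded convex set. Its closure meets the nonnegative orthant.
Otherwise there would be a strictly separating functional with nonnegative
coefficients. Its first coefficient could be made positive by a small
perturbation, which would give a $\gamma$ contradicting (\ref{alg}). So there
is $M$ with $v\ge\ALG-1/k$ such that each $I_j$ contains a time with
$q_t\ge t-1/k$. As $q$ is nondecreasing, $q_t\ge t-3/k$ for all $t$.

{\em Step 2: an upper bound on $q$.} Call a grid time $t=j/k$ {\em low} if
$q_t\le t$. The times $0$ and $1$ are low. Suppose that $a<a'$ are successive
low times with another grid time between them. Let
$X=\int_a^{a'}\sqrt{\xi''}\dd B$, so that $[a,a']$ contributes $\E[M_{a'}X]$
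to $v$. Choose $\phi$, nondecreasing in its second argument, such that
$(M_a,\phi(M_a,X))$ has the law of $(M_a,M_{a'})$. Define $M'$ to be $M$ on
$[0,a]$ and $\E[\phi(M_a,X)\mid{\cal F}_t]$ on $[a,a']$. After time $a'$,
continue with a copy of the old martingale and its driving noise, drawn from
their conditional law given $M_{a'}=M'_{a'}$.

This leaves $q$ unchanged outside $(a,a')$. By the rearrangement inequality
it does not decrease $v$. On $[a,a']$, the Hermite expansion of $\phi$ shows
that $\E(M'_t)^2$ is a power series in $\xi'(t)-\xi'(a)$ with nonnegative
coefficients. It is therefore convex in $t$, and so at most $t$. Mix $M$ with
$M'$, using the least weight that makes one more grid time low. The grid
times in $(a,a')$ then still satisfy $q_t\ge t$. After at most $k$
repetitions all grid times are low, and $|q_t-t|\le4/k$ on $[0,1]$.

{\em Step 3: constant speed.} Delay $M$ by an independent time uniform on
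$[0,h]$, where $h=k^{-1/2}$, and absorb the sign of $\varsigma$ into $B$. The
new martingale has $\E M_t^2=t+O(h)$ and, for $t\ge h$,
\[
\E\varsigma_t^2=(q_t-q_{t-h})/h=1+O(h).
\]
Since $\xi''$ is nondecreasing, Cauchy--Schwarz on the discarded time
intervals gives
$\int_h^1\sqrt{\xi''}\,\E\varsigma_t\dd t\ge v-O(\sqrt h)$. So, for large
$k$, both claims of the lemma hold for this martingale with $\eta/2$.

{\em Step 4: passage to a policy.} The quantities ${\cal V}(M)$, $\E M_1^2$
and $\E(M_1^2-1)_+$ are uniformly continuous in $\varsigma$ on bounded subsets
of $L^2(\dd t\times\P)$. The last one is now zero. Approximate $\varsigma$ by
a bounded nonnegative simple process that vanishes near $t=0$, and add to $M$
a small multiple $\rho B'$ of an independent Brownian motion. Put
\[
\bar\sigma_t(y)^2=\rho^2+\E[\varsigma_t^2\mid M_t+\rho B'_t=y].
\]
The conditional expectation is a ratio of Gaussian convolutions. So
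$\bar\sigma$ is bounded above and below, and is locally Lipschitz in $y$,
uniformly in $t$. Gy\"ongy's theorem \cite{gyongy} says that an It\^o process
with bounded, uniformly positive volatility has the same one-time marginals
as a diffusion whose squared coefficient is the conditional mean of the
squared volatility. Hence the solution of
$\dd\bar M=\bar\sigma_t(\bar M)\dd B$ has the marginals of $M+\rho B'$, and
by Jensen's inequality ${\cal V}(\bar M)\ge{\cal V}(M+\rho B')$.

Next multiply $\bar\sigma$ by a smooth cutoff that is supported in $(-1,1)$
and equals $1$ on $[-y_0,y_0]$. The two diffusions agree until they leave
$[-y_0,y_0]$. So the volatility changes in $L^2$ by at most
\[
\big(\E(\bar M_1^2-y_0^2)_+\big)^{1/2}+(1-y_0^2)^{1/2},
\]
which is small for $y_0$ near $1$. Finally mollify the coefficient. It is
Lipschitz in $y$, so Gronwall's lemma shows that this too changes the
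volatility arbitrarily little.
\qed

We can now construct the auxiliary function.

\begin{theorem}\label{main}
Let $0<\eps<\ALG/12$. There are $\delta>0$ and polynomials $R_0,\dots,R_k$ in
finitely many moments $m_1,\dots,m_\ell$, all depending only on $\xi$ and
$\eps$, with the following property. Let
\[
U=\begin{cases}
V+n\min_jR_j&\mbox{if $\xi$ is pure},\\
\min\big(V+n\min_jR_j,\ \eps|x|^2\big)&\mbox{otherwise}.
\end{cases}
\]
With high probability, every $\delta$-trap $x$ of $U$, and in particular
every local minimum of $U$ on $Q$, satisfies
\[
H(\sgn x)\ge(\ALG-15\eps)\,n .
\]
\end{theorem}

\proof
We regard the $R_j$ as functionals of a probability measure $\nu$ on
$[-1,1]$, to be evaluated at $\nu_x$. For a smooth functional
$R(\nu)=\Phi(\nu(\phi_1),\dots,\nu(\phi_\ell))$, let
\[
d_R(\nu,y)=\sum_a\partial_a\Phi\cdot\phi_a''(y),
\]
and extend this linearly to integrals of such functionals. For a finite sum,
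the Hessian of $x\mapsto nR(\nu_x)$ is $\diag(d_R(\nu_x,x_i))$ plus a matrix
of bounded rank and norm.

{\em The last member.} Put $e=\ALG-12\eps$, $\Lambda=C_0^2/(4\eps)$, and
\[
N=\begin{cases}
m_2^{p/2}(e+\Lambda\kappa),\quad\kappa=m_4/m_2^2-1,&\mbox{if $\xi$ is pure of degree $p$},\\
e+\Lambda\kappa,\quad\kappa=1-m_2,&\mbox{otherwise}.
\end{cases}
\]
In both cases $\kappa\ge0$, $N\ge0$, and $N\to e$ as $m_2\to1$. By
Lemma~\ref{policy} there is a policy $\sigma$ with
${\cal V}(M)\ge\ALG-\eps$ and $N(\mbox{law of }M_1)\le e+\eps$.

{\em The homotopy.} Let
\[
r_t(\nu)=\sqrt{\xi''(m_2(\nu))\,\nu(\sigma_t^2)}\;\nu(\sigma_t).
\]
Choose a polynomial in the three quantities
$m_2(\nu),\nu(\sigma_t^2),\nu(\sigma_t)$ whose value $\hat r_t(\nu)$ is
always within $\eps$ of $r_t(\nu)$. Let $\nu_{t,s}$ be the law at time $s$ of
the diffusion with coefficient $\sigma$ started from $\nu$ at time $t$. As in
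dynamic programming, define the cost-to-go
\[
\Psi_t(\nu)=N(\nu_{t,1})-\int_t^1\big(\hat r_s(\nu_{t,s})-5\eps\big)\dd s .
\]
At the point mass at $0$,
\[
\Psi_0\le(e+\eps)-(\ALG-\eps)+6\eps=-4\eps .
\]
By continuity there is $\eta\in(0,1)$, with $C_0\sqrt\eta\le\eps$, such that
$\Psi_0\le-3\eps$ whenever $m_2\le\eta$. In the pure case, now multiply $N$
by a smooth $[0,1]$-valued function of $m_2$ that vanishes near $0$ and
equals $1$ for $m_2\ge\eta$. This makes $N$ smooth and can only lower
$\Psi_0$.

For smooth $\phi$ we have $\nu_{t,s}(\phi)=\nu(\phi_{t,s})$, where
$\phi_{t,s}$ is smooth in $y$ and solves the backward equation
$\partial_t\phi_{t,s}=-\frac12\sigma_t^2\phi_{t,s}''$. Therefore, for all $t$
and $\nu$,
\[
\partial_t\Psi_t(\nu)+\tfrac12\nu\big(\sigma_t^2d_{\Psi_t}\big)
=\hat r_t(\nu)-5\eps\le r_t(\nu)-4\eps .
\]
Each term is continuous on the compact set of pairs $(t,\nu)$. So for a large
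fixed $k$ the derivative can be replaced by a difference quotient of step
$1/k$, with error at most $\eps$. Put $R_k=\Psi_1=N$. For $j<k$, obtain $R_j$
from $\Psi_{j/k}$ by replacing the integral with a Riemann sum and each test
function with a $C^2$-close polynomial. Then $R_j$ is a smooth function of
finitely many moments. If the approximations are fine enough, then for all
$\nu$ and $j<k$,
\begin{equation}\label{ratchet}
k\big(R_{j+1}(\nu)-R_j(\nu)\big)
+\tfrac12\nu\big(\sigma_{j/k}^2d_{R_j}\big)\le r_{j/k}(\nu)-2\eps ,
\end{equation}
and
\begin{equation}\label{origin}
R_0\le-2\eps\qquad\mbox{whenever }m_2\le\eta .
\end{equation}

{\em The traps.} Work on $\Omega$ and on the event of Lemma~\ref{hessian},
where $b$ bounds $\sigma_t(y)/(1-y^2)$ and all $|d_{R_j}|$. Write
$U_j=V+nR_j$. Let $\delta>0$ be small and let $x$ be a $\delta$-trap. We
consider the piece for which (\ref{trap}) holds.

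(a) It cannot be $U_j$ with $j<k$. If it were, Lemma~\ref{hessian} would
apply for large $n$ with $d_i=d_{R_j}(\nu_x,x_i)$ and
$s_i=\sigma_{j/k}(x_i)$, giving
\[
\tfrac12\nu_x\big(\sigma_{j/k}^2d_{R_j}\big)>r_{j/k}(\nu_x)-\eps .
\]
By (\ref{ratchet}), $U_{j+1}(x)<U_j(x)-\eps n/k$. This contradicts
(\ref{trap}) if $\delta<\eps/k$.

(b) Suppose that $\xi$ is pure, so that the piece is $U_k$. Since $R_k\ge0$,
(\ref{origin}) and (\ref{trap}) force $m_2>\eta$. There $U_k$ is homogeneous
of degree $p$. Taking $y=0$ in the defect gives
\[
pU_k(x)=x\cdot\nabla U_k(x)\le\delta n .
\]
So $\bar x=x/\sqrt{m_2}$ satisfies
$H(\bar x)/n\ge e+\Lambda\kappa-\delta\eta^{-p/2}$. Moreover
$\av{(\bar x-\sgn x)^2}\le\av{(\bar x^2-1)^2}=\kappa$.

(c) Suppose that $\xi$ is not pure. The piece cannot be $\eps|x|^2$. If it
were, taking $y=0$ in its defect would give $m_2\le\delta/(2\eps)\le\eta$.
Then $U_0(x)\le(C_0\sqrt\eta-2\eps)n\le-\eps n$, contradicting (\ref{trap}).
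So the piece is $U_k$, and
$U_k(x)\le\eps|x|^2+\delta n$. With $\bar x=x$, this gives
$H(\bar x)/n\ge e+\Lambda\kappa-\eps-\delta$. Again
$\av{(\bar x-\sgn x)^2}\le\kappa$.

In both (b) and (c), for small $\delta$, (\ref{omega}) yields
\[
H(\sgn x)/n\ge e-2\eps+\Lambda\kappa-C_0\sqrt\kappa\ge e-3\eps=\ALG-15\eps .
\]
Finally, replace each $R_j$ by a $C^2$-close polynomial in the same moments,
so that $U_j/n$ and $D_{U_j}$ change by at most $\delta/4$. Every
$\delta/2$-trap of the new $U$ is a $\delta$-trap of the old one.
\qed

\begin{corollary}\label{sk}
For the SK model and every $\eps>0$ there is a function $R$ of finitely many
moments, independent of $n$ and of the couplings, such that with high
probability every local minimum $x$ of $V+nR$ on $Q$ satisfies
\[
H(\sgn x)\ge\max_{\{-1,1\}^n}H-\eps n .
\]
\end{corollary}

\proof
The limit of $\max H/n$ is the minimum of the Parisi functional over
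nondecreasing $\gamma$ \cite{ac}. If the minimizer is strictly increasing on
$[0,1)$, this minimum equals $\ALG$ \cite[Section 1 and Corollary 2.2]{ams}.
Chen \cite{chen}, building on Lopatto \cite{lopatto}, proved that for SK the
measure $\dd\gamma$ of the minimizer has support $[0,1)$, which is this
condition. Now apply Theorem~\ref{main} with a smaller $\eps$.
\qed

This is the only proof in which the preprints \cite{lopatto,chen} are used.

\section{Global optimization without annealing}

We now show that a cold network spends nearly all of its time at traps. In
place of the spectral gap of \cite{kesidis}, we bound the Dirichlet form from
below away from the traps, and the bound is of order $n$. In spirit this
follows \cite{sellke} and the use of locally stationary distributions in
\cite{lmrrw}. Integrals below are over $(S^2)^n$, and $K$ does not depend on
$T$.

\begin{lemma}\label{dirichlet}
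Let $F$ be a piece of an admissible $U$. For $g\in\Omega$, $T\le1$ and every
smooth $f$ on $(S^2)^n$,
\[
\int D_Ff^2e^{-F/T}\le KT^{1/4}\int f^2e^{-F/T}
+\frac{K}{T^{3/4}n}\int|\grad f|^2e^{-F/T}.
\]
\end{lemma}

\proof
Normalize $f^2e^{-F/T}$ to be a probability density, with expectation $\E$,
and let $J=\frac1n\int|\grad f|^2e^{-F/T}$. Since
$J^{1/4}\le T^{1/4}+T^{-3/4}J$, it suffices to prove that
$\E D_F\le K(T^{1/4}+J^{1/4})$. As $D_F\le K$, we may assume that $J\le1$.

Let $v:Q\to\mathbb R^n$ be $C^1$ with $|v|\le K\sqrt n$. The vector field
$\sum_iv_i\grad x_i$ has length at most $|v|$ and divergence $\dv(Av)$.
Integration by parts and Cauchy--Schwarz give
\begin{equation}\label{parts}
\E[v^{\rm T}A\nabla F]\le T\,\E\dv(Av)+KTn\sqrt J .
\end{equation}
We make three choices of $v$.

First take $v=\nabla F$. Since $\dv(A\nabla F)\le Kn$,
\begin{equation}\label{smallgrad}
\E|A\nabla F|^2\le\E[\nabla F^{\rm T}A\nabla F]\le KTn .
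\end{equation}

Next let $a_i=x_i\partial_iF$ and $\chi(a)=a_+^2/(1+a_+)$, and take
$v_i=x_i\chi(a_i)$. The left side of (\ref{parts}) is nonnegative. Using
$\chi(a)\le|a|$ and $0\le\chi'(a)\le\min(1,2|a|)$,
\begin{eqnarray*}
\partial_i(Av)_i&=&(1-3x_i^2)\chi(a_i)
+(1-x_i^2)\chi'(a_i)(a_i+x_i^2\partial_i^2F)\\
&\le&-2\chi(a_i)+K(1-x_i^2)|\partial_iF| .
\end{eqnarray*}
So $\E\av{\chi(a)}\le K(\sqrt T+\sqrt J)$ by (\ref{parts}) and
(\ref{smallgrad}). By Cauchy--Schwarz,
$\E\av{a_+}\le K(T^{1/4}+J^{1/4})$. This and (\ref{smallgrad}) bound the
first term of the defect, because
\[
\max_{y\in Q}\nabla F\cdot(x-y)=\sum_i(1-|x_i|)|\partial_iF|+2\sum_i(a_i)_+ .
\]

Finally, let $\Pi(x)$ be the projector onto the negative eigenspace of
$Y_F(x)$, let $\pi$ be the projection onto $Q$, and let $z$ be a standard
Gaussian vector. With $\rho=T^{1/4}$, put
\[
C(x)=\E_z\,\Pi\big(\pi(x+\rho z)\big).
\]
Then $C$ is smooth and $0\preceq C\preceq I$. The Lipschitz bound on $Y_F$
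gives $\tr(CY_F)\le-\tr(Y_F)_-+K\rho n$. The vector with entries
$\sum_iA_{ii}\partial_iC_{ij}$ equals
$\rho^{-1}\E_z[\Pi(\pi(x+\rho z))Az]$, so its norm is at most $\sqrt n/\rho$.
Take $v=CA\nabla F$. The left side of (\ref{parts}) is again nonnegative, and
by the product rule
\[
\dv(ACA\nabla F)\le\tr(CY_F)+(4+1/\rho)\sqrt n\,|A\nabla F| .
\]
With (\ref{smallgrad}) this gives
$\E\tr(Y_F)_-\le K(T^{1/4}+\sqrt J)n$.
\qed

\begin{theorem}\label{network}
Let $U$ be admissible and let $\eps,\delta>0$. There is $T_0>0$, and for each
$T\in(0,T_0]$ there are $c,\tau>0$, none depending on $n$, with the following
property. For large $n$, all $g\in\Omega$, every initial state $x(0)\in Q$
and all $t\ge\tau$, the network (\ref{machine}) satisfies
\[
\P\Big(\frac1t\int_0^t\1\{x(s)\mbox{ is not a $\delta$-trap}\}\dd s\ge\eps\Big)
\le e^{-cnt}.
\]
\end{theorem}

\proof
Let $\cal S$ be the set of states that are not $\delta$-traps, and let
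$\theta_j=e^{(U_T-U_j)/T}$, so that $\sum_j\theta_j=1$. On $\cal S$, each
piece has either $D_{U_j}>\delta$ or $\theta_j\le e^{-\delta n/T}$. Hence
$\sum_j\theta_jD_{U_j}\ge\delta/2$ on $\cal S$ for large $n$. Sum
Lemma~\ref{dirichlet} over the pieces. If $T$ is so small that
$2KT^{1/4}/\delta\le\eps/2$, we get
\begin{equation}\label{gap}
\lambda n\int(\1_{\cal S}-\eps/2)f^2\dd\mu\le T\int|\grad f|^2\dd\mu,
\qquad\lambda=\frac{\delta T^{7/4}}{2K}.
\end{equation}
So $L+\lambda n(\1_{\cal S}-\eps/2)$ generates a contraction semigroup on
$L^2(\mu)$. Let $h$ be the density at time $1$ with respect to $\mu$. By the
Feynman--Kac formula and Cauchy--Schwarz,
\begin{equation}\label{fk}
\E\exp\Big(\lambda n\int_1^t\big(\1_{\cal S}(x(s))-\eps/2\big)\dd s\Big)
\le\Big(\int h^2\dd\mu\Big)^{1/2}.
\end{equation}

By Girsanov's theorem, the law of the path on $[0,1]$ has density
\[
\exp\Big(\frac{U_T(x(0))-U_T(x(1))}{2T}
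+\int_0^1\Big[\frac{\Delta U_T}{2}-\frac{|\grad U_T|^2}{4T}\Big]\dd s\Big)
\]
with respect to that of the diffusion generated by $T\Delta$. Here
$|U_T|\le Kn$ and $\Delta U_T\le\sum_j\theta_j\Delta U_j\le Kn$. The heat
kernel of $S^2$ at time $T$ is bounded. So $h\le e^{K'n}$, with $K'$
depending on $T$ but not on $n$ or $x(0)$.

On the event in the theorem, the integral on the left of (\ref{fk}) is at
least $\eps t/2-1$. By Markov's inequality, the event has probability at most
$\exp((K'+\lambda)n-\lambda\eps nt/2)$. Take $c=\lambda\eps/4$ and
$\tau=1+(K'+\lambda)/c$.
\qed

Now take $U$ from Theorem~\ref{main}. With high probability over the
couplings, from every initial state and for every $t\ge\tau$, the output
$\sgn x(s)$ has value at least $(\ALG-15\eps)n$ at all but a fraction $\eps$
of the times $s\le t$, except with probability $e^{-cnt}$. For SK these
outputs are near ground states. Neither $T$ nor the auxiliary function varies
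in time, and the initial state may be chosen by an adversary who knows the
couplings.

\section{Discussion: Limits of auxiliary functions}

\subsection{Kinetic terms do not raise the threshold}

Huang and Sellke \cite[Theorem 3]{hs} proved the following for even $\xi$.
Given $K,\eps>0$ and $n$ large, every $K$-Lipschitz map $\cal A$ from
couplings to $Q$ satisfies
\begin{equation}\label{lipschitz}
\P\big(H({\cal A}(g))\ge(\ALG+\eps)n\big)\le e^{-cn},\qquad c=c(\xi,K,\eps)>0.
\end{equation}
Traps can be found by such maps, which shows that Theorem~\ref{main} is
sharp.

\begin{theorem}\label{converse}
Let $\xi$ be even, let $U$ be any admissible function, and let
$\eps,\delta>0$. With high probability $U$ has a $\delta$-trap $x$ with
$H(\sgn x)\le(\ALG+\eps)n$.
\end{theorem}

\proof
Work on $\Omega$. Suppose that $x$ is not a $\delta/2$-trap, and let $F$ be a
piece with $F(x)=U(x)$. Then one of the two terms of $D_F(x)$ exceeds
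$\delta/4$. In each case we give a move that lowers $F$, and hence $U$, by
$cn$. Let $K_0$ bound $\|\nabla^2F\|$.

If the first term exceeds $\delta/4$, the move is
$x\mapsto\pi(x-\nabla F/K_0)$. It minimizes
$\nabla F\cdot(y-x)+K_0|y-x|^2/2$ over $y\in Q$, so it lowers $F$ by at least
$n\max_{0\le s\le1}(s\delta/4-2K_0s^2)$.

If the second term exceeds $\delta/4$, take a fresh standard Gaussian vector
$z$. Let $\clip$ truncate each coordinate to $[-b,b]$, and put
\[
w_0=\clip z,\qquad
w_{i+1}=\clip\big(w_i-K_0^{-1}A\clip(\nabla^2F\,Aw_i)\big).
\]
Without truncation we would have $w_l=(I-Y_F/K_0)^lz$. In that case
$w_l^{\rm T}Y_Fw_l$ would have variance $O(n)$ and mean
\[
\tr\big(Y_F(I-Y_F/K_0)^{2l}\big)\le-\tr(Y_F)_-+K_0n/(2l)\le-\delta n/8,
\]
for a large constant $l$. The untruncated vectors have Gaussian coordinates
of bounded variance. So the mean distance between the truncated and
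untruncated $w_l$ is an arbitrarily small multiple of $\sqrt n$ if the
constant $b$ is large. This distance is Lipschitz in $z$, so it concentrates.
Thus $w_l^{\rm T}Y_Fw_l\le-\delta n/16$ with high probability, uniformly in
$x$ and $g$. The move is $x\mapsto x\pm\eta Aw_l$, with the sign that makes
the first-order change of $F$ nonpositive. It stays in $Q$ if $2\eta b\le1$.
By Lemma~\ref{regular} it changes $F$ by at most
$(-\eta^2\delta/32+K\eta^3b^3)n$, which is at most $-cn$ for a small constant
$\eta$.

Since $|U|\le Kn$, with high probability some sequence of boundedly many
moves leads from $0$ to a $\delta/2$-trap $x$. Let
$x'=(1-\rho)x+\rho y$, with $y$ uniform on $Q$, and let
$x''=\pi(x'/\rho^2)$. For a small constant $\rho$, $x'$ is a $\delta$-trap.
With high probability $x''$ differs from $\sgn x'$ in at most $2\rho n$
coordinates. So $H(\sgn x')\le H(x'')+\eps n/2$ if $\rho$ is small enough.

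There are boundedly many possible sequences of pieces, move types and signs.
Fix one, and condition on $y$ and on the Gaussian vectors. By
Lemma~\ref{regular}, $g\mapsto x''$ is $K$-Lipschitz on $\Omega$, because the
truncations ensure that every matrix that varies is applied to a vector with
bounded coordinates. Kirszbraun's theorem, followed by $\pi$, extends this
map to all couplings. Apply (\ref{lipschitz}) with $\eps/2$ and take a union
bound over the sequences.
\qed

Define the threshold of $U$ as the supremum of the numbers $E$ such that, for
some $\delta>0$, with high probability all $\delta$-traps have
$H(\sgn x)\ge En$. For even $\xi$, Theorems \ref{main} and \ref{converse} say
that the supremum of this threshold over admissible $U$ is exactly $\ALG$.

\subsection{Homotopy methods and hidden units}

The homotopy auxiliary function of \cite{kesidis} replaces $V$, at early
times, by a unimodal function. Our piece $\eps|x|^2$ is such a function, and
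$U_0,\dots,U_k$ is a homotopy. The difference is that the state, and not a
clock, selects the member in force. This is why no schedule and no
initialization are needed.

The selection can also be made by boundedly many hidden variables, which
removes the corners of the minimum. For $\theta$ in the simplex indexed by
the pieces in Theorem~\ref{main}, let
\[
\hat U(x,\theta)=\sum_j\theta_jU_j(x)-\tfrac12\delta n|\theta|^2 .
\]
This is a polynomial of bounded degree, strictly concave in $\theta$. At a
local minimum, $\theta$ is therefore a vertex $j$, with
$U_j(x)\le U(x)+\delta n$, and $x$ is a local minimum of $U_j$. So $x$ is a
$\delta$-trap, and $\hat U$ has no spurious local minima either.

\subsection{What is not shown}

Our constants come partly from compactness, and we have no useful bounds on
$k$, $\ell$ or $\tau$ in terms of $\eps$. Inequality (\ref{gap}) concerns
escape from poor states; it does not give convergence to the Gibbs
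distribution or to an exact ground state. Theorem~\ref{converse} produces
approximate local minima, and does not rule out that exact ones can be
removed beyond $\ALG$. Finally, nothing here decides whether thermal
annealing alone, with no auxiliary function, reaches near ground states of SK
in bounded time.

\end{document}
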